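# A SHORT PROOF THAT CHESSBOARD PROGRAMS CONVERGE TO THE WORST-CASE TAIL PROBABILITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The marginal distributions and covariances of the obligors in a credit portfolio do not determine the probability of a large loss. Ghosh and Juneja (2006) approximate its worst-case value by linear programs over *chessboard* distributions, and their main theorem states that the optimal values converge. We give a short, elementary proof for all marginals with finite second moments and every feasible covariance matrix. The grids must contain the default thresholds, become fine and exhaust the marginals, but they need not be nested. We construct a worst-case random vector by drawing smaller and smaller boxes. The estimate that defines the linear programs then identifies its covariances. The proof uses no weak convergence theory, no uniform integrability and no monotonicity of the optimal values.

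## 1 INTRODUCTION

Large credit losses occur when many obligors default together, so their probability is sensitive to the dependence between obligors. Simulation models usually take this dependence from a parametric family, such as the normal copula (Glasserman and Li 2005) or the $t$-copula (Bassamboo, Juneja, and Zeevi 2008). Two models fitted to the same marginals and covariances can report different risks.

One can instead ask for the largest risk consistent with the data. Ghosh and Juneja (2006) compute it using the chessboard distributions of Ghosh and Henderson (2002) and Ghosh (2004). In related work, Franke and Stolz (2009) use duality to bound the value-at-risk of a sum with known covariances. Dhara, Das, and Natarajan (2017) bound expected shortfall from bivariate information on a tree.

The problem is also one of optimal transport with additional linear constraints. Zaev (2015) proves existence and duality results for such problems. Guo and Obłój (2019) prove that relaxed linear programs converge when the added constraint is a martingale condition. Both papers, like Ghosh and Juneja, work with weak convergence of measures. We show that the chessboard theorem can be proved without it.

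Section 1.1 states the problem, and Section 1.2 compares our proof with the earlier arguments.

### 1.1 Formal Definition

There are $d\ge 2$ obligors. The value $X_i$ of obligor $i$ has a distribution $F_i$ with a finite second moment, and we write $F_i(I)$ for the probability of an interval $I$. The obligor defaults when $X_i\le v_i$, at a cost $e_i$. The loss and the region of large losses are

$$L(x)=\sum_{i=1}^d e_i\,\mathbf 1\{x_i\le v_i\},\qquad \mathcal S(u)=\{x\in\mathbb R^d: L(x)>u\}.$$

Let $\Pi$ be the set of distributions on $\mathbb R^d$ with marginals $F_1,\dots,F_d$. For a matrix $\Sigma$, put $\mathcal F=\{\mu\in\Pi:\operatorname{Cov}(\mu)=\Sigma\}$, and call $\Sigma$ *feasible* if $\mathcal F$ is nonempty. The worst-case tail probability is

$$R(u)=\sup_{\mu\in\mathcal F}\mu(\mathcal S(u)).\tag{1}$$

We write $\|\cdot\|$ for the largest absolute entry of a matrix. All feasible matrices have the same diagonal, so only the entries with $i<j$ need to be compared.

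### 1.2 Contributions

We reprove Theorem 3.1 of Ghosh and Juneja (2006), which says that the chessboard estimates converge to $R(u)$. In addition to the covariance bounds that define the programs, the original proof uses:

1. a theorem on matching $\Sigma$ exactly by a chessboard;
2. a comparison of the programs of sizes $n$ and $4n$ (their Proposition 2.2), which gives monotonicity along the sequences $4^kN$;
3. tightness and the selection theorem for measures, followed by the mapping theorem to identify the marginals;
4. convergence on continuity sets, for which the marginals are assumed to have densities;
5. a uniform integrability estimate and the theorem on convergence of moments.

We know of no later proof of this particular theorem. The shortest route we can assemble from the literature drops the first two items and takes a weak limit of optimizers, in the manner of Theorem 2.2 of Guo and Obłój (2019). That route still needs the covariance bounds and items 3 and 4. It also needs either item 5 or the truncation argument of Zaev (2015, Lemma 1.4 and Corollary 1.5).

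Our proof needs none of the five items, because of two observations.

First, limits of box probabilities tell us how to draw a decreasing sequence of random boxes. Along any one axis, this sequence is distributed exactly like the intervals surrounding a sample from $F_i$. The boxes therefore close in on a point with the right marginals, and no mass can escape to infinity or cross a default threshold.

Second, the covariance bound for a *fixed* grid holds for every member of $\Pi$, including the optimizers of all the other programs. It therefore reduces convergence of covariances to convergence of finite sums.

The only compactness left is the diagonal argument for bounded sequences of numbers. We prove everything else, including the covariance bounds. Marginals with atoms, even at the thresholds, need no additional work.

The individual devices have precedents. The programs and their bounds are due to Ghosh and Henderson (2002), Ghosh (2004) and Ghosh and Juneja (2006). Building a random point from nested partitions is classical, as in Skorokhod (1956). The principle that suitable marginals turn a finitely additive joint law into a measure goes back to Marczewski and Ryll-Nardzewski (1953). Our exchange of limits parallels Zaev's Corollary 1.5, with the chessboard bound in place of his truncation. The contribution is the short proof obtained by combining them.

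Section 2 sets up the chessboards and their bounds, Section 3 proves the theorem, and Section 4 treats other risk measures.

## 2 CHESSBOARD DISTRIBUTIONS

For each $n\ge1$, the grid $\mathcal G(n)$ cuts axis $i$ at finitely many points, one of which is $v_i$. Each cut point belongs to the interval on its left. The products $C=C_1\times\dots\times C_d$ of the resulting intervals are the *cells*. The loss is constant on each cell, so $\mathcal S(u)$ is a union of cells.

Let $W_i^n$ be the union of the bounded intervals on axis $i$, and let $h_n$ be the greatest length of a bounded interval on any axis. We assume that

$$h_n\to0,\quad\text{and for each } i,\ F_i\text{-almost every point lies in } W_i^n \text{ for all large } n.\tag{2}$$

Conditions (4) and (5) of Ghosh and Juneja imply (2). In particular, it holds for their shifted grid of mesh $1/\sqrt n$ and width $\sqrt n$.

A *table* on $\mathcal G(n)$ is a collection of cell masses $q(C)\ge0$ such that

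$$\sum_{C:\,C_i=I}q(C)=F_i(I)\quad\text{for every axis } i \text{ and each of its intervals } I.\tag{3}$$

The cell masses of any $\mu\in\Pi$ form a table. A cell with a side of probability zero has mass zero in every table, and we omit such cells from the sums below.

The *chessboard distribution* $\mu_q$ picks cell $C$ with probability $q(C)$ and then draws the coordinates independently from the conditional laws $F_i(\cdot\mid C_i)$. By (3), its $i$th marginal is $\sum_I F_i(I)F_i(\cdot\mid I)=F_i$. Thus $\mu_q\in\Pi$, and its table is $q$. If $\gamma_i(C)$ denotes the mean of $F_i(\cdot\mid C_i)$, then for $i<j$,

$$\operatorname{Cov}_{ij}(\mu_q)=\sum_C q(C)\gamma_i(C)\gamma_j(C)-EX_i\,EX_j.\tag{4}$$

For any $\mu\in\Pi$, define $\Sigma^n(\mu)=\operatorname{Cov}(\mu_q)$, where $q$ is the table of $\mu$ on $\mathcal G(n)$. By (4), $\Sigma^n(\mu)$ is an affine function of the finitely many numbers $\mu(C)$.

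### 2.1 Bounds on the Covariances

Fix $i<j$. Call a cell *inner* if $C_i$ and $C_j$ are both bounded. For such a cell, let $a_C$ and $b_C$ be the infimum and supremum of $x_ix_j$ over $C$. Put

$$s_i=(EX_i^2)^{1/2},\qquad t_i^n=\big(E[X_i^2\,\mathbf 1\{X_i\notin W_i^n\}]\big)^{1/2},\qquad T^n_{ij}=2(t_i^ns_j+s_it_j^n).$$

The lower and upper covariance bounds are the affine functions

$$\begin{aligned}
\underline B^n_{ij}(q)&=\sum_{C\text{ inner}}q(C)\big(\gamma_i(C)\gamma_j(C)-b_C\big)-T_{ij}^n,\\
\overline B^n_{ij}(q)&=\sum_{C\text{ inner}}q(C)\big(\gamma_i(C)\gamma_j(C)-a_C\big)+T_{ij}^n.
\end{aligned}$$

These combine the bounds (15) and (18) of Ghosh and Juneja, with two details made precise. We measure the tails from the actual ends of the shifted grid. We also use the true extremes of $x_ix_j$ on a cell. Their (17) uses the lower-left and upper-right corners, which give the extremes when both coordinates are nonnegative, but not in general.

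**Proposition 2.1** *Assume finite second moments and (2). Then the numbers*

$$\varepsilon_n=\max_{i<j}\big\{h_n(s_i+s_j+h_n)+T^n_{ij}\big\}$$

*tend to zero. For every $\mu\in\Pi$, with table $q$ on $\mathcal G(n)$, and all $i<j$,*

$$-\varepsilon_n\le\underline B^n_{ij}(q)\le\Sigma^n_{ij}(\mu)-\operatorname{Cov}_{ij}(\mu)\le\overline B^n_{ij}(q)\le\varepsilon_n.\tag{5}$$

**Proof:** Dominated convergence gives $t_i^n\to0$, so $\varepsilon_n\to0$.

Since $\mu_q$ and $\mu$ have the same means, the middle term of (5) equals $\int x_ix_j\,d\mu_q-\int x_ix_j\,d\mu$. An inner cell contributes $q(C)\gamma_i(C)\gamma_j(C)$ to the first integral, and between $q(C)a_C$ and $q(C)b_C$ to the second. On the remaining cells, $x_i\notin W_i^n$ or $x_j\notin W_j^n$. By the Cauchy–Schwarz inequality, the integral of $|x_ix_j|$ over their union is at most $T_{ij}^n/2$ under either measure. This proves the two middle inequalities.

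At every point $x$ of an inner cell,

$$|x_ix_j-\gamma_i(C)\gamma_j(C)|\le h_n\big(|\gamma_i(C)|+|\gamma_j(C)|+h_n\big).$$

The two outer inequalities follow, because $\sum_Cq(C)|\gamma_i(C)|\le E|X_i|\le s_i$. □

## 3 CONVERGENCE OF THE CHESSBOARD FORMULATION

The $n$th linear program of Ghosh and Juneja is

$$R^n(u)=\max_q\sum_{C\subseteq\mathcal S(u)}q(C),\tag{6}$$

where $q$ ranges over the tables on $\mathcal G(n)$ that satisfy

$$\underline B^n_{ij}(q)\le\operatorname{Cov}_{ij}(\mu_q)-\Sigma_{ij}\le\overline B^n_{ij}(q),\qquad i<j.\tag{7}$$

**Theorem 3.1** *Let the marginals have finite second moments, let the grids contain the default thresholds and satisfy (2), and let $\Sigma$ be feasible. Then every program (6) is feasible, $R^n(u)\ge R(u)$ for every $n$, and*

$$R^n(u)\to R(u)\quad\text{as } n\to\infty.$$

*Moreover, the supremum in (1) is attained.*

**Proof:** *Step 1: the estimates are conservative.* By (5), the table of any $\mu\in\mathcal F$ satisfies (7), and its objective value is $\mu(\mathcal S(u))$. Hence the program is feasible and $R^n(u)\ge R(u)$. Let $\mu^n$ be the chessboard of an optimal table. By (7) and the outer inequalities in (5),

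$$\|\operatorname{Cov}(\mu^n)-\Sigma\|\le\varepsilon_n.\tag{8}$$

*Step 2: sampling a limit.* Overlay $\mathcal G(1),\dots,\mathcal G(m)$ to obtain a finite partition $\mathcal P_m$ of $\mathbb R^d$ into boxes. These partitions are nested and contain countably many boxes in all. By the diagonal argument, there is a subsequence along which $R^n(u)$ tends to $r=\limsup_n R^n(u)$ and $\mu^n(A)$ tends to a limit $w(A)$ for every one of these boxes.

Finite sums pass to the limit. Thus $w$ is a probability vector on each $\mathcal P_m$, and the weight of a box is the total weight of its parts in $\mathcal P_{m+1}$. Also, since every $\mu^n$ lies in $\Pi$, the boxes of $\mathcal P_m$ with $i$th side $I$ have total weight $F_i(I)$.

Draw boxes $A^1\supseteq A^2\supseteq\cdots$ as follows. Choose $A^1\in\mathcal P_1$ according to $w$. Having chosen $A^m$, choose its part $A\in\mathcal P_{m+1}$ with probability $w(A)/w(A^m)$. Then $P(A^m=A)=w(A)$ for all $A\in\mathcal P_m$.

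Fix an axis $i$. For comparison, take $\xi\sim F_i$, and let $I^m$ be the interval of $\mathcal P_m$ on that axis which contains $\xi$. The side $A_i^m$ and the interval $I^m$ have the same law, since each equals $I$ with probability $F_i(I)$. In both sequences, the $m$th term determines the earlier ones by inclusion. Hence the whole sequences $(A_i^m)_{m\ge1}$ and $(I^m)_{m\ge1}$ have the same law.

By (2), the right endpoints of the $I^m$ converge almost surely to $\xi$, which lies in every $I^m$. By equality in law, the right endpoints of the $A_i^m$ converge almost surely to a point $Y_i$ that lies in every $A_i^m$, and $Y_i\sim F_i$.

The vector $Y=(Y_1,\dots,Y_d)$ therefore has a law $\mu\in\Pi$. Almost surely $Y\in A^m$ for all $m$, so $\mu(A)=P(A^m=A)=w(A)$ for $A\in\mathcal P_m$. Every cell of $\mathcal G(m)$ is a finite union of such boxes. Thus, along the subsequence,

$$\mu^n(C)\to\mu(C)\quad\text{for every cell } C \text{ of every grid}.\tag{9}$$

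*Step 3: the limit is a worst case.* Fix $m$. Apply (5) on the grid $\mathcal G(m)$ to the distribution $\mu^n$, and combine it with (8):

$$\|\Sigma^m(\mu^n)-\Sigma\|\le\varepsilon_m+\varepsilon_n.$$

The left side is a continuous function of finitely many cell masses, so (9) gives $\|\Sigma^m(\mu)-\Sigma\|\le\varepsilon_m$. Applying (5) to $\mu$ now gives $\|\operatorname{Cov}(\mu)-\Sigma\|\le2\varepsilon_m$. As $m$ is arbitrary, $\mu\in\mathcal F$.

Finally, $\mathcal S(u)$ is a union of cells of $\mathcal G(1)$, so $\mu(\mathcal S(u))=r$ by (9). Together with Step 1, this yields

$$R(u)\le\liminf_nR^n(u)\le\limsup_nR^n(u)=\mu(\mathcal S(u))\le R(u).\qquad\square$$

The exact form of (7) is immaterial. The proof applies to any closed constraints that admit the tables of all members of $\mathcal F$ and force $\|\operatorname{Cov}(\mu_q)-\Sigma\|\le\delta_n$ for some $\delta_n\to0$. One only replaces $\varepsilon_n$ by $\delta_n$ in (8) and in the first display of Step 3. This covers the symmetric form $|\operatorname{Cov}_{ij}(\mu_q)-\Sigma_{ij}|\le B^n(i,j)$ in equation (12) of Ghosh and Juneja, for any valid bounds that tend to zero.

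Dropping the first two items of Section 1.2 also avoids two gaps in the original argument. Exact matching can fail for a feasible $\Sigma$: two obligors with a common density and correlation one have no joint density, so no chessboard matches them. And convergence along every sequence $4^kN$ does not by itself imply convergence in $n$, as the indicator of the odd integers shows.

Ghosh and Juneja ask how to choose $n$ for a given accuracy. Theorem 3.1 gives no rate. When $\Sigma$ is an interior point of the feasible set, a standard mixing argument from convex programming (Robinson 1975) supplies one.

**Proposition 3.2** *In the setting of Theorem 3.1, suppose that for some $\rho>0$ every symmetric matrix with the diagonal of $\Sigma$ and within distance $\rho$ of $\Sigma$ is feasible. Then*

$$R(u)\le R^n(u)\le(1+\varepsilon_n/\rho)\,R(u).$$

**Proof:** Put $\Delta=\operatorname{Cov}(\mu^n)-\Sigma$ and $\delta=\|\Delta\|\le\varepsilon_n$. If $\delta=0$, then $\mu^n\in\mathcal F$ and $R^n(u)=R(u)$. Otherwise, choose $\nu\in\Pi$ with covariance matrix $\Sigma-\rho\Delta/\delta$. Covariance is affine on $\Pi$ because the means are fixed, so $(\rho\mu^n+\delta\nu)/(\rho+\delta)\in\mathcal F$. Hence $R(u)\ge\rho R^n(u)/(\rho+\delta)$. □

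## 4 OTHER CREDIT RISK MEASURES

The proof of Theorem 3.1 used one property of the objective: it is the expectation of a fixed function that is constant on the cells of every grid. Under the same hypotheses, the theorem therefore holds for $E\varphi(L)$, where $\varphi$ is any real function. The choice $\varphi(\ell)=(\ell-u)^+$ gives the expected excess loss. Replacing $\varphi$ by $-\varphi$ shows that the minimization programs converge from below to the minima over $\mathcal F$. These are the extensions described in Section 5 of Ghosh and Juneja (2006).
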